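# Covariance-Directed ECME Thresholding for Sparse Signal Reconstruction Below the Basis Pursuit Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Dogandžić proved that their ECME thresholding iteration recovers $r$-sparse signals exactly, and arbitrary signals stably, when the minimum $2r$-sparse subspace quotient (SSQ) of the sensing matrix exceeds $0.5$. For basis pursuit, the sharp threshold on the same quantity is $3-2\sqrt2\approx0.172$. We lower the threshold for polynomial-time reconstruction to a constant $\rho_\star\in(0.103,0.104)$. Our *covariance-directed ECME (CD-ECME)* iteration inserts a deterministic search between the expectation and thresholding steps. Above $\rho_\star$, it converges geometrically from every initial estimate and is stable under noise and imperfect sparsity. One iteration costs $O(m^4)$ operations for signals of length $m$, with a very large constant that depends only on the distance to $\rho_\star$. We also show that polynomial-time reconstruction at the level $0.103$ would solve a non-Gaussian component analysis problem on which low-degree polynomial tests fail. If that problem is hard, our threshold is within $0.001$ of the best possible.

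**Index Terms.** ECME algorithm, hard thresholding, sparse subspace quotient, spread subspaces, computational thresholds.

## I. Introduction

Sparse reconstruction from noiseless measurements asks for the solution of

$$(\mathrm P_0):\qquad \min_s\|s\|_0\quad\text{subject to}\quad y=Hs,$$

where $H$ is an $N\times m$ sensing matrix of rank $N<m$. Qiu and Dogandžić [1] measure the quality of $H$ by its *minimum $2r$-SSQ*

$$\rho_{2r,\min}(H)=\min_{0<\|s\|_0\le2r}\frac{s^TH^T(HH^T)^{-1}Hs}{s^Ts}.\tag{1.1}$$

Every $r$-sparse signal is identifiable as soon as (1.1) is positive. We ask how large it must be for a polynomial-time algorithm to find the signal.

The known answers come from two groups of methods.

- *Hard thresholding.* The main result of [1, Theorems 3 and 4] is that $\rho_{2r,\min}(H)>0.5$ suffices for the expectation-conditional maximization either (ECME) iteration. Hesse, Luke, and Neumann [2] obtain the same threshold for this iteration, viewed as alternating projections. ECME is also iterative hard thresholding applied to $(HH^T)^{-1/2}H$, so the bound of Zhao and Luo [3] gives the condition $\rho_{3r,\min}(H)>0.382$.
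- *Convex relaxation.* With $\rho=\rho_{2r,\min}(H)$, a multiple of $(HH^T)^{-1/2}H$ has restricted isometry constant of order $2r$ at most $(1-\rho)/(1+\rho)$. Basis pursuit succeeds when this constant is below $1/\sqrt2$ [5], that is, when $\rho>3-2\sqrt2$. The examples of Davies and Gribonval [4] show that basis pursuit can do no better. R. Y. Zhang [6] recently showed that $1/\sqrt2$ is also the sharp constant for global minima of the sparsity-restricted LASSO.

To our knowledge, $3-2\sqrt2$ is the lowest published SSQ threshold for any polynomial-time method. This paper makes three contributions.

***1. Algorithm.*** We add a search in the null space of $H$ to the ECME step. The search directions come from a family of concave programs over covariance matrices, and their number is bounded independently of $m$, $N$, and $r$. The likelihood remains monotone. Some addition is necessary, because plain ECME can stall in the range that we treat (Section III).

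***2. Analysis.*** We prove exact and near-optimal reconstruction with $0.5$ replaced by $\rho_\star<0.104$ (Theorems 2 and 3). The main idea is to apply the SSQ hypothesis to the current error *plus a Gaussian null vector* with a suitably chosen covariance.

***3. Conditional optimality.*** We reduce a planted testing problem to reconstruction with $\rho_{2r,\min}(H)\ge0.103$, and prove a low-degree lower bound for that problem (Theorem 4). This is evidence of hardness, not an unconditional lower bound.

Several ingredients have precedents. Lemma 1(a) expresses the SSQ through the notion of a spread subspace [7]. The quadratic bound in Lemma 4 is related to perspective cuts [8]. Gaussian vectors with prescribed second moments are a standard tool for rounding convex relaxations [9], and enumeration over a few leading eigenvectors is used in [10]. The low-degree calculation follows [12].

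Section II recalls ECME, and Section III defines $\rho_\star$. Section IV presents the algorithm, Section V its guarantees, and Section VI the conditional lower bound. Proofs are in the appendices.

### A. Notation and Terminology

- $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.
- $\mathcal S_r$ is the set of $r$-sparse vectors in $\mathbb R^m$, where $1\le r\le m/2$.
- $\mathcal T_r(x)$ is a nearest point to $x$ in $\mathcal S_r$, with ties broken arbitrarily.
- $\operatorname{tail}(x)=\|x-\mathcal T_{2r}(x)\|^2$.
- $V=\ker H$, $P=H^T(HH^T)^{-1}H$, and $Q=I-P$, the projection onto $V$.
- $G$ is a standard Gaussian variable, $\varphi$ is its density, and $x_+=\max\{x,0\}$.

## II. Probabilistic Model and the ECME Algorithm

The model of [1] is $y=Hz$ with $z\sim\mathcal N(s,\sigma^2I)$ and $s\in\mathcal S_r$. For fixed $s$, the likelihood is largest at $\sigma^2=\mathcal E(s)/N$, where

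$$\mathcal E(s)=(y-Hs)^T(HH^T)^{-1}(y-Hs).$$

The resulting concentrated likelihood is a decreasing function of $\mathcal E(s)$. ECME replaces $s$ by $\mathcal T_r(\mathcal Z(s))$, where

$$\mathcal Z(s)=s+H^T(HH^T)^{-1}(y-Hs)$$

is the expectation (E) step. Call $x$ *feasible* if $Hx=y$. For feasible $x$ and $s\in\mathcal S_r$,

$$\mathcal E(s)=\|P(s-x)\|^2,\qquad \mathcal E(\mathcal T_r(x))\le\|\mathcal T_r(x)-x\|^2\le\|s-x\|^2.\tag{2.1}$$

The point $\mathcal Z(s)$ is feasible and $\|\mathcal Z(s)-s\|^2=\mathcal E(s)$, so an ECME step never increases $\mathcal E$.

## III. Sparse Subspace Quotient and the Threshold $\rho_\star$

**Lemma 1.**

(a) $\rho_{2r,\min}(H)=\min\{\operatorname{tail}(w):w\in V,\ \|w\|=1\}$.

(b) For every $w\in\mathbb R^m$,
$$\operatorname{tail}(w)=\max_{\lambda\ge0}\Big[\sum_i\min\{w_i^2,\lambda\}-2r\lambda\Big],$$
and some maximizer satisfies $\lambda\le\|w\|^2/(2r)$.

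(c) If $\rho_{2r,\min}(H)\ge\rho$ and $s,s'\in\mathcal S_r$, then $\sqrt\rho\,\|s-s'\|\le\sqrt{\mathcal E(s)}+\sqrt{\mathcal E(s')}$.

*Proof:* See Appendix A.

**Definition 1.** A pair $(t,\kappa)$ with $t\ge0$ is *admissible* if

$$\mathrm E\min\{(x+tG)^2,\lambda\}\le\kappa(1+x^2)+\lambda x^2\qquad\text{for all }x\in\mathbb R,\ \lambda\ge0.\tag{3.1}$$

The threshold $\rho_\star$ is the infimum of $\kappa/(1+t^2)$ over admissible pairs.

At $t=0$, the smallest admissible $\kappa$ is $\max_{0\le q\le1}q(1-q)/(1+q)=3-2\sqrt2$, the basis pursuit threshold. A positive $t$ does better.

**Lemma 2.** The pair $(0.3,\,0.1133)$ is admissible, and $0.103<\rho_\star<0.104$. The infimum is attained by a pair with $t^2\le\kappa<0.117$.

*Proof:* See Appendix A.

Both ECME and basis pursuit can fail above $\rho_\star$.

- Let $V$ be spanned by $(2,2,1,1)^T$, so that $\rho_{2,\min}(H)=0.2$. Take the true signal $(3,0,0,0)^T$ and the estimate $s=(0,-2,0,0)^T$. Then $\mathcal Z(s)=(1,-2,-1,-1)^T$, so ECME with $r=1$ stays at $s$.
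- Let $V$ be spanned by a vector with $r$ entries equal to $1$ and $\lfloor(1+\sqrt2)r\rfloor$ entries equal to $\sqrt2-1$. The first $r$ entries carry more than half of its $\ell_1$ norm, so basis pursuit fails. As $r\to\infty$, $\rho_{2r,\min}(H)\to3-2\sqrt2$.

## IV. The CD-ECME Algorithm for Known $r$

The algorithm is given a number $\rho\in(\rho_\star,1]$, intended as a lower bound on (1.1). Fix a pair $(t,\kappa)$ that attains $\rho_\star$, and set

$$J=\Big\lceil\frac{30}{\rho-\rho_\star}\Big\rceil,\qquad\delta=\frac1J,\qquad K=\delta^{-5},\qquad\eta=\delta^7,\qquad\gamma=\delta^4.\tag{4.1}$$

One may use the explicit pair $(0.3,0.1133)$ instead. Sections IV and V then hold with $0.1133/1.09<0.104$ in place of $\rho_\star$.

### A. Search Directions

Given $x\in\mathbb R^m$ and $\lambda>0$, define the following functions of a variance $u\ge0$:

$$\pi_i(u)=\frac{x_i^2}{x_i^2+u},\qquad\omega_\lambda(u)=\min\Big\{1,\ \kappa+\frac\lambda u\Big\},$$

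$$a_{i,\lambda}(u)=-2\,\omega_\lambda(u)\,[1-\pi_i(u)]\,x_i,\qquad b_{i,\lambda}(u)=\omega_\lambda(u)\,\pi_i(u).$$

Here $\omega_\lambda(0)=1$, and $\pi_i\equiv0$ if $x_i=0$. The function $b_{i,\lambda}$ is continuous and nonincreasing, and

$$0\le b_{i,\lambda}\le1,\qquad|a_{i,\lambda}(u)|\le2[1-\pi_i(u)]\,|x_i|\le\sqrt u.\tag{4.2}$$

Let $\mathcal C=\{\Sigma\succeq0:\ H\Sigma=0,\ \operatorname{tr}\Sigma=1\}$ be the set of normalized covariance matrices on $V$. For $\Sigma\in\mathcal C$, the vector $a_\lambda(\Sigma)$ with entries $a_{i,\lambda}(\Sigma_{ii})$ has norm at most one by (4.2). Define a strongly concave objective and its optimality gap by

$$F_\lambda(\Sigma)=\sum_i\int_0^{\Sigma_{ii}}b_{i,\lambda}(u)\,du-\frac K2\|\Sigma\|_F^2,\qquad\operatorname{gap}_\lambda(\Sigma)=\max_{\Sigma'\in\mathcal C}\langle\nabla F_\lambda(\Sigma),\Sigma'-\Sigma\rangle.$$

Put $\Lambda=[\delta/r,1/r]$. The *direction list* $\mathcal L(x)$ is built as follows.

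- Set to zero each entry of $x$ with $|x_i|<\delta/\sqrt m$, and use the resulting vector in the definitions above.
- For each grid point $\lambda=e^{-j\eta}/r\in\Lambda$, $j=0,1,\dots$, compute a $\Sigma\in\mathcal C$ with $\operatorname{gap}_\lambda(\Sigma)\le\eta$.
- For each such pair $(\lambda,\Sigma)$, add $Qa_\lambda(\Sigma)$ to the list. Also add, with both signs, the members of an orthonormal eigenbasis of $\Sigma$ whose eigenvalues are at least $\eta$.
- Add the zero vector.

Every $d\in\mathcal L(x)$ lies in $V$ and satisfies $\|d\|\le1$.

### B. The Iteration

Let $s^{(p)}\in\mathcal S_r$ be the current estimate and put $e_p=\sqrt{\mathcal E(s^{(p)})}$. If $e_p=0$, keep the estimate unchanged. Otherwise, put $R_k=2\rho^{-1/2}(1-\gamma^2)^{k/2}e_p$, let $L$ be the least $k$ with $R_k\le e_p/3$, and carry out four steps.

**1. E step.** Set $\mathcal X_0=\{\mathcal Z(s^{(p)})\}$.

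**2. Null-space search.** For $k=0,\dots,L-1$, set
$$\mathcal X_{k+1}=\{x+\gamma R_kd:\ x\in\mathcal X_k,\ d\in\mathcal L(x/R_k)\}.$$

**3. Thresholding.** Form the candidates $\mathcal T_r(x)$ for $x\in\mathcal X_L$.

**4. Decision.** Let $s^{(p+1)}$ be a candidate with the smallest $\mathcal E$, and set $(\sigma^2)^{(p+1)}=\mathcal E(s^{(p+1)})/N$.

All points in Step 2 are feasible. Each list contains zero, so the ordinary ECME update is among the candidates. Hence $e_{p+1}\le e_p$.

### C. Computational Complexity

We count real arithmetic operations and charge $O(m^3)$ for a symmetric eigendecomposition.

**Lemma 3.** One CD-ECME iteration takes at most $C(\rho)\,m^4$ operations, where $C(\rho)=\exp[O(J^8\ln J)]$ does not depend on $H$, $y$, $m$, $N$, or $r$.

*Proof:* See Appendix C.

The constant $C(\rho)$ is far too large for numerical use. The purpose of the algorithm is to establish which SSQ values permit polynomial-time reconstruction.

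## V. Exact and Near-optimal CD-ECME Reconstruction

Throughout this section, assume that

$$\rho_{2r,\min}(H)\ge\rho>\rho_\star.\tag{5.1}$$

The central fact is that the list always contains a direction that points toward the unknown signal.

**Theorem 1.** Let $x\in\mathbb R^m$ and $s\in\mathcal S_r$, and let $w\in V$ be a unit vector with $\|s-x-w\|\le2\delta$. Then $d^Tw\ge\gamma$ for some $d\in\mathcal L(x)$.

*Proof:* See Appendix B.

**Theorem 2 (Exact reconstruction from noiseless samples).** Let $y=Hs^\diamond$ with $s^\diamond\in\mathcal S_r$. Under (5.1), for every $s^{(0)}\in\mathcal S_r$,

$$\|s^{(p)}-s^\diamond\|\le\frac{2^{-p}}{\sqrt\rho}\,\|s^{(0)}-s^\diamond\|.$$

In particular, $(s^{(p)},(\sigma^2)^{(p)})$ converges to the maximum likelihood estimate $(s^\diamond,0)$.

*Proof:* See Appendix C.

**Theorem 3 (Near-optimal recovery from noisy samples).** Let $y=Hs^\diamond+n$ with $s^\diamond$ and $n$ arbitrary, and put $s_r^\diamond=\mathcal T_r(s^\diamond)$. Under (5.1), for every $s^{(0)}\in\mathcal S_r$,

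$$\|s^{(p)}-s_r^\diamond\|\le\frac{2^{-p}e_0}{\sqrt\rho}+\frac{94}{\sqrt\rho\,(\rho-\rho_\star)}\Big(\|s^\diamond-s_r^\diamond\|+\|H^T(HH^T)^{-1}n\|\Big).$$

*Proof:* See Appendix C.

Both theorems apply to every matrix with $\rho_{2r,\min}(H)\ge0.104$. When the minimum SSQ exceeds $0.5$, the error bound of [1, Theorem 4] also remains valid in the limit. Its proof uses the update rule only through $\mathcal E(s^{(p+1)})\le\|\mathcal Z(s^{(p)})-s_r^\diamond\|^2$, which holds here by (2.1) and Step 4.

## VI. Conditional Optimality of the Threshold

Fix a small $\zeta>0$. Let $s^\diamond$ have independent entries, each equal to zero with probability $5/6$ and otherwise uniform on $[1-\zeta,1+\zeta]$. Denote their variance by $\varsigma^2$. Let $k=\lfloor cm\rfloor$, let $W$ be an $m\times k$ standard Gaussian matrix, and let $\nu$ be uniform on the unit sphere of $\mathbb R^k$, all independent. Consider testing

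$$\text{null: }Y=W\qquad\text{against}\qquad\text{planted: }Y=\varsigma^{-1}(s^\diamond-\tfrac16\mathbf 1)\,\nu^T+W(I-\nu\nu^T),\tag{6.1}$$

where $\mathbf 1$ is the all-ones vector. This is non-Gaussian component analysis with two matching moments and a number of samples linear in the dimension; see [12], [13].

Given $Y$, choose $H$ whose null space is the column space of $Y$. Put $y=H\mathbf 1/6$ and $r=\lfloor(1/6+\zeta)m\rfloor$.

**Theorem 4.** There are constants $\zeta,c,c'>0$ for which the following hold as $m\to\infty$.

(a) In the planted case, with probability tending to one, $s^\diamond\in\mathcal S_r$, $y=Hs^\diamond$, and $\rho_{2r,\min}(H)\ge0.103$.

(b) In the null case, with probability tending to one, $\mathcal E(s)\ge c'm$ for all $s\in\mathcal S_r$.

(c) For planted $Y$, uniformly over polynomials $f$ of degree at most $D=o(m^{1/3})$,
$$|\mathrm Ef(Y)-\mathrm Ef(W)|^2\le o(1)\operatorname{Var}f(W).$$

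*Proof:* See Appendix D.

Suppose that a polynomial-time algorithm reconstructs $r$-sparse signals to any fixed relative accuracy whenever $\rho_{2r,\min}(H)\ge0.103$. By (a) and (b), checking whether its $r$-sparse output has $\mathcal E<c'm$ would solve (6.1). Part (c) is the usual low-degree evidence that (6.1) is hard. Such evidence can be misleading [14], [15]. We use a continuous law for the nonzero entries because lattice methods can exploit discrete laws [14].

## VII. Concluding Remarks

We lowered the minimum SSQ required for exact and stable polynomial-time reconstruction to $\rho_\star<0.104$. The earlier thresholds were $0.5$ in [1] and $3-2\sqrt2$ for basis pursuit. If (6.1) has no polynomial-time solution, the best possible threshold lies between $0.103$ and $0.104$. Two questions remain open:

- whether the running time can be made polynomial in $1/(\rho-\rho_\star)$, and
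- whether the lower bound can be based on a worst-case complexity assumption.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let $I_A$ be the coordinate projection onto an index set $A$. Then
$$1-\rho_{2r,\min}(H)=\max_{|A|=2r}\|QI_A\|_{\rm op}^2=\max_{|A|=2r}\|I_AQ\|_{\rm op}^2,$$
which gives (a). For (b), bound $\min\{w_i^2,\lambda\}$ by $\lambda$ on the $2r$ largest entries and by $w_i^2$ elsewhere. Equality holds when $\lambda$ is the $2r$-th largest $w_i^2$. Part (c) follows from $\sqrt\rho\,\|s-s'\|\le\|P(s-s')\|$ and (2.1). $\square$

*Proof of Lemma 2:* For $0<q<1$, define $z=z(q)$ by $\Pr(G>z)=q$, and put

$$T(q,t)=\mathrm E\big[(\sqrt q+tG)^2\,1_{G\le z}\big]=(q+t^2)(1-q)-\varphi(z)(2t\sqrt q+t^2z).$$

*Upper bound.* Take $t=0.3$ and $\kappa=0.1133$. By symmetry, let $x=\sqrt q\ge0$. Inequality (3.1) is immediate if $q=0$ or $q\ge1$. Otherwise its left side is at most $T(q,t)+\lambda q$, so it suffices to show that

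$$h(q):=(q+0.09)(1-q)-B(q)-0.1133(1+q)\le0,\qquad B(q)=\varphi(z)(0.6\sqrt q+0.09z).$$

For $q\ge0.8$, the bound $|z|\varphi(z)\le0.242$ gives $h(q)\le0.178+0.022-0.203<0$.

We claim that $B$ is concave on $[0,0.8]$, where $z>-1$. Write $\varphi=\varphi(z)$. Since $dz/dq=-1/\varphi$,

$$-B''(q)=0.6\Big(\frac{\varphi}{4q^{3/2}}+\frac{\sqrt q}{\varphi}-\frac z{\sqrt q}\Big)+\frac{0.18z}{\varphi}.$$

For $-1<z\le0$ this is positive, because $0.6\sqrt q+0.18z>0$. For $z\ge0$, the arithmetic-geometric mean inequality gives
$$-B''\ge\frac{0.6(1-z)}{\sqrt q}+\frac{0.18z}{\varphi}.$$
The right side is nonnegative if $z\le1$. If $z>1$, it is nonnegative provided that $(z-1)^2\varphi^2/(z^2q)\le0.09$. Mills' bound $q\ge z\varphi/(1+z^2)$ gives

$$\frac{(z-1)^2\varphi^2}{z^2q}\le\frac{(z-1)^2(1+z^2)}{z^3}\,\varphi\le(z-1)\varphi(z)<0.07,$$

where the last function is largest at $z=(1+\sqrt5)/2$. This proves the claim.

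Consequently $h(q)+(q-\bar q)^2$ is convex on $[0,0.8]$ for every $\bar q$. Direct evaluation gives the following values, with $h(q)\le-c_q^2$ in each column.

| $q$ | $0$ | $0.15$ | $0.2$ | $0.22$ | $0.3$ | $0.5$ | $0.8$ |
|---|---|---|---|---|---|---|---|
| $B(q)\approx$ | $0$ | $0.07593$ | $0.09633$ | $0.10391$ | $0.13067$ | $0.16926$ | $0.12904$ |
| $h(q)\le$ | $-0.0233$ | $-0.0022$ | $-0.00028$ | $-0.00032$ | $-0.00495$ | $-0.044$ | $-0.15$ |
| $c_q$ | $0.15$ | $0.04$ | $0.015$ | $0.015$ | $0.07$ | $0.2$ | $0.3$ |

Consecutive nodes $q_0<q_1$ satisfy $q_1-q_0\le c_{q_0}+c_{q_1}$. Choose $\bar q$ within $c_{q_0}$ of $q_0$ and within $c_{q_1}$ of $q_1$. The convex function $h(q)+(q-\bar q)^2$ is nonpositive at both nodes, and hence between them. Thus $h\le0$ and $\rho_\star\le0.1133/1.09<0.104$.

*Attainment.* Taking $x=0$ and $\lambda\to\infty$ in (3.1) gives $t^2\le\kappa$. Admissible pairs with $\kappa\le0.104(1+t^2)$ therefore have $t^2\le\kappa<0.117$. They form a closed and bounded set, so the infimum is attained.

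*Lower bound.* Put $x=1/\sqrt5$. Let $\chi_0$ be independent of $G$, equal to $-x$ with probability $5/6$ and to $5x$ with probability $1/6$. We show that for each $t\ge0$ there is a $\lambda\in[0,1+t^2]$ such that

$$\mathrm E\min\{(\chi_0+tG)^2,\lambda\}-\lambda/3>0.103\,(1+t^2).\tag{A.1}$$

For $t\ge1.15$, take $\lambda=t^2$. A shift makes $|tG|$ stochastically larger, so the left side is at least
$$t^2\big(\mathrm E\min\{G^2,1\}-\tfrac13\big)=t^2\big(\tfrac23-2\varphi(1)\big)>0.1827\,t^2>0.103(1+t^2).$$

For $0<t\le1.15$, let $z_0=z(0.2)\approx0.84162$ and $\tau=x+tz_0$. Take $\lambda=\tau^2$, which is at most $(x^2+z_0^2)(1+t^2)<1+t^2$. Define
$$M_1(v)=\mathrm E(G-v)_+=\varphi(v)-v\Pr(G>v),\qquad M_2(v)=\mathrm E(G-v)_+^2=\Pr(G>v)-vM_1(v),$$
and put $v_1=2x/t+z_0$ and $v_2=4x/t-z_0$. Then

$$\mathrm E\min\{(x+tG)^2,\tau^2\}=T(0.2,t)+0.2\tau^2-2\tau tM_1(v_1)-t^2M_2(v_1),$$

$$\mathrm E\min\{(5x+tG)^2,\tau^2\}\ge\tau^2-2\tau tM_1(v_2).$$

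The last two terms in the first line account for the event $x+tG<-\tau$. The second line uses $\min\{Z^2,\tau^2\}\ge\tau^2-2\tau(\tau-Z)_+$. Hence the left side of (A.1) is at least $\frac56T(0.2,t)-\Delta(t)$, where

$$\Delta(t)=\tfrac53\tau tM_1(v_1)+\tfrac56t^2M_2(v_1)+\tfrac13\tau tM_1(v_2)$$

is increasing in $t$. Also,
$$\tfrac56T(0.2,t)-0.103(1+t^2)\ge A(t):=0.0303-0.2087t+0.3673t^2.$$
The following bounds show that $A>\Delta$.

| interval | $[0,0.4]$ | $[0.4,0.6]$ | $[0.6,0.8]$ | $[0.8,1]$ | $[1,1.15]$ |
|---|---|---|---|---|---|
| minimum of $A$ is at least | $0.0006$ | $0.0055$ | $0.037$ | $0.098$ | $0.188$ |
| $\Delta$ at the right end is at most | $0.0003$ | $0.005$ | $0.03$ | $0.09$ | $0.16$ |

This proves (A.1), with $t=0$ following by continuity. For an admissible pair, (3.1) bounds the left side of (A.1) by $\frac56(1.2\kappa+0.2\lambda)+\frac16\lambda-\frac13\lambda=\kappa$. Hence $\rho_\star>0.103$. $\square$

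## Appendix B. Proof of Theorem 1

We need three lemmas. The first uses only admissibility and sparsity.

**Lemma 4.** Let $s\in\mathcal S_r$, $v=s-x$, $\lambda>0$, and $\Sigma\in\mathcal C$. With $u_i=\Sigma_{ii}$,

$$\sum_i\mathrm E\min\{(v_i+t\sqrt{u_i}\,G)^2,\lambda\}-2r\lambda\le\kappa+a_\lambda(\Sigma)^Tv+\sum_ib_{i,\lambda}(u_i)(v_i^2-u_i).$$

*Proof:* Since $\sum_iu_i=1$ and $\|s\|_0\le r$, it suffices to prove, for one coordinate with indices omitted,

$$\mathrm E\min\{(v+t\sqrt u\,G)^2,\lambda\}-2\lambda\,1_{s\ne0}\le\kappa u+av+b(v^2-u).\tag{B.1}$$

The identity $\pi u=(1-\pi)x^2$ turns the right side into $\kappa u+\omega\,(x^2-2xs+\pi s^2)$.

Suppose that $s\ne0$. The left side of (B.1) is at most $-\lambda$. The quadratic $x^2-2xs+\pi s^2$ vanishes if $x=0$, and otherwise has minimum $x^2-x^2/\pi=-u$. So the right side is at least $(\kappa-\omega)u\ge-\lambda$.

Suppose that $s=0$. The right side is $\kappa u+\omega x^2$. The left side is at most $x^2+t^2u\le x^2+\kappa u$, which settles the case $\omega=1$. Otherwise $u>0$ and $\omega=\kappa+\lambda/u$. Applying (3.1) to $x/\sqrt u$ and $\lambda/u$ bounds the left side by $\kappa u+(\kappa+\lambda/u)x^2$. $\square$

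The second lemma is where the SSQ hypothesis enters. For a unit vector $w\in V$, define

$$\psi(\lambda,\Sigma)=\sum_i\mathrm E\min\{(w_i+t\sqrt{\Sigma_{ii}}\,G)^2,\lambda\}-2r\lambda.$$

This function is jointly continuous and is concave in $\lambda$.

**Lemma 5.** Assume (5.1). For $\Sigma\in\mathcal C$ and $\vartheta=\sqrt{\|\Sigma\|_F/\delta}$,

$$\max_{\lambda\in\Lambda}\psi(\lambda,\Sigma)\ge\rho(1+t^2)-2\delta-2\vartheta.$$

*Proof:* If $\vartheta>0.8$, the claim follows from $\psi(\delta/r,\Sigma)\ge-2\delta$. Assume that $\vartheta\le0.8$.

Let $Z=w+t\Sigma^{1/2}g$ with $g\sim\mathcal N(0,I)$. Then $Z\in V$ and $\mathrm E\|Z\|^2=1+t^2$. Put $\lambda_j=j\delta/r$ for $1\le j\le J$, and
$$f_0(Z)=\|Z\|^2,\qquad f_j(Z)=\sum_i\min\{Z_i^2,\lambda_j\}.$$
Each of these functions has gradient of norm at most $2\|Z\|$ almost everywhere. The Gaussian Poincaré inequality, $\operatorname{Var}f(g)\le\mathrm E\|\nabla f(g)\|^2$, gives
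$$\operatorname{Var}f_j(Z)\le4t^2(1+t^2)\|\Sigma\|_{\rm op}\le0.53\,\|\Sigma\|_F.$$

The $J+1$ variances sum to at most $J\|\Sigma\|_F=\vartheta^2$. So there is a realization of $Z$ at which every $f_j$ is within $\vartheta$ of its mean. Fix it.

Since $\|Z\|^2\le2$, Lemma 1(b) has a maximizer in $[0,1/r]$. Rounding it up to some $\lambda_j$ loses at most $2\delta$. By Lemma 1(a),

$$\psi(\lambda_j,\Sigma)+\vartheta\ge f_j(Z)-2r\lambda_j\ge\operatorname{tail}(Z)-2\delta\ge\rho(1+t^2-\vartheta)-2\delta.\qquad\square$$

The third lemma controls the discretization, with constants free of the dimension. Let $\Sigma_\lambda$ be the unique maximizer of $F_\lambda$ on $\mathcal C$.

**Lemma 6.** Let $\Sigma'\in\mathcal C$ and $0\le\beta\le1$. If $|\ln(\lambda/\lambda')|\le\beta$ and $\operatorname{gap}_{\lambda'}(\Sigma')\le\beta$, then

$$K\|\Sigma_\lambda-\Sigma'\|_F^2\le3\beta,\qquad\|a_\lambda(\Sigma_\lambda)-a_{\lambda'}(\Sigma')\|\le5\sqrt\beta.$$

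In particular, $\lambda\mapsto\Sigma_\lambda$ is continuous.

*Proof:* Let $u_i$ and $u_i'$ be the diagonal entries of $\Sigma_\lambda$ and $\Sigma'$. The function $\omega_\lambda(u)$ is $1$-Lipschitz in $\ln\lambda$, so $|\omega_\lambda-\omega_{\lambda'}|\le\beta$. Since $\sum_i|u_i-u_i'|\le2$,
$$\langle\nabla F_\lambda(\Sigma'),\Sigma_\lambda-\Sigma'\rangle\le3\beta.$$
Add the optimality condition $\langle\nabla F_\lambda(\Sigma_\lambda),\Sigma'-\Sigma_\lambda\rangle\le0$. Because $b_{i,\lambda}$ is nonincreasing, the result is

$$\sum_i|b_{i,\lambda}(u_i)-b_{i,\lambda}(u_i')|\,|u_i-u_i'|+K\|\Sigma_\lambda-\Sigma'\|_F^2\le3\beta.\tag{B.2}$$

This proves the first bound.

For the second, consider a coordinate with $x\ne0$, and let a dot denote $d/du$. Almost everywhere, $\dot\pi=-\pi(1-\pi)/u$ and $-\omega/u\le\dot\omega\le0$. Hence
$$-\dot b\ge\frac{\omega\pi(1-\pi)}u,\qquad\dot a=-2x(1-\pi)\Big(\dot\omega+\frac{\omega\pi}u\Big).$$
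The two terms in the last parentheses have opposite signs, and each has magnitude at most $\omega/u$. Using $x^2(1-\pi)=\pi u$,
$$\dot a^2\le\frac{4\omega^2x^2(1-\pi)^2}{u^2}=\frac{4\omega^2\pi(1-\pi)}u\le-4\dot b.$$
The Cauchy–Schwarz inequality now gives
$$|a(u)-a(u')|^2\le4\,|b(u)-b(u')|\,|u-u'|.$$
This also holds when $x=0$, since then $a=b=0$. By (B.2), $\|a_\lambda(\Sigma_\lambda)-a_\lambda(\Sigma')\|\le\sqrt{12\beta}$. By (4.2), $\|a_\lambda(\Sigma')-a_{\lambda'}(\Sigma')\|\le\beta$. The sum of these bounds is at most $5\sqrt\beta$. $\square$

*Proof of Theorem 1:* Setting the small entries of $x$ to zero moves it by at most $\delta$. From now on $x$ denotes the modified vector, so $v=s-x$ satisfies $\|v-w\|\le3\delta\le0.1$.

The correspondence $\lambda\mapsto\arg\max_{\mu\in\Lambda}\psi(\mu,\Sigma_\lambda)$ on the interval $\Lambda$ has nonempty convex values. By Lemma 6, it has a closed graph. Kakutani's theorem gives a fixed point $\lambda$. Write $\Sigma=\Sigma_\lambda$, $a=a_\lambda(\Sigma)$, and $b_i=b_{i,\lambda}(\Sigma_{ii})$. Lemma 5 yields

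$$\psi(\lambda,\Sigma)\ge\rho(1+t^2)-2\delta-2\vartheta.\tag{B.3}$$

Next, replace $v$ by $w$ in Lemma 4. The left side changes by at most
$$\sum_i|v_i-w_i|\,\mathrm E\big|v_i+w_i+2t\sqrt{\Sigma_{ii}}\,G\big|\le3\delta\sqrt{2.1^2+4t^2}\le9\delta.$$
The linear term changes by at most $3\delta$, and the quadratic term by at most $9\delta$. Thus

$$\psi(\lambda,\Sigma)\le\kappa+21\delta+a^Tw+\sum_ib_i(w_i^2-\Sigma_{ii}).\tag{B.4}$$

Since $ww^T\in\mathcal C$ and $\Sigma$ maximizes $F_\lambda$,

$$\sum_ib_i(w_i^2-\Sigma_{ii})\le Kw^T\Sigma w-K\|\Sigma\|_F^2.\tag{B.5}$$

By (4.1), $\rho(1+t^2)-\kappa=(1+t^2)(\rho-\rho_\star)\ge30\delta$. Moreover,
$$2\vartheta-K\|\Sigma\|_F^2=\delta\big[2(\vartheta/\delta)-(\vartheta/\delta)^4\big]\le2\delta.$$
Combining these facts with (B.3)–(B.5) gives
$$a^Tw+Kw^T\Sigma w\ge5\delta.$$

Choose a grid point $\lambda'$ with $|\ln(\lambda/\lambda')|\le\eta$. Let $\Sigma'$ be the matrix computed there, and put $a'=a_{\lambda'}(\Sigma')$. By Lemma 6,
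$$a'^Tw+Kw^T\Sigma'w\ge5\delta-5\sqrt\eta-\sqrt{3K\eta}\ge2\delta.$$

If $a'^Tw\ge\delta$, take $d=Qa'$. Otherwise $w^T\Sigma'w\ge\delta^6$. The eigenvalues below $\eta$ contribute at most $\delta^7$ to this quadratic form, and all eigenvalues sum to one. Some listed eigenvector $d$ therefore has $(d^Tw)^2\ge\delta^6-\delta^7\ge\gamma^2$. Both signs of $d$ are listed, which completes the proof. $\square$

## Appendix C. Proofs of Lemma 3 and Theorems 2 and 3

*Proof of Lemma 3:* Once the small entries of $x$ are removed, $|\dot\pi_i|\le m/\delta^2$. Also, $|\dot\omega_\lambda|\le1/\lambda\le r/\delta$. So $\nabla F_\lambda$ is Lipschitz in the Frobenius norm with constant $M=K+m/\delta^2+r/\delta$.

Apply the Frank–Wolfe method on $\mathcal C$, as in [11]. The maximum defining the gap is attained at $dd^T$, where $d$ is a leading unit eigenvector of the compression of $\nabla F_\lambda(\Sigma)$ to $V$. While the gap exceeds $\eta$, replace $\Sigma$ by $\Sigma+\theta(dd^T-\Sigma)$ with $\theta=\eta/(2M)$. Since $\|dd^T-\Sigma\|_F^2\le2$, each step raises $F_\lambda$ by at least $\theta\eta-M\theta^2=\eta^2/(4M)$. As $-K/2\le F_\lambda\le1$, there are $O(mJ^{24})$ steps, each of cost $O(m^3)$.

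The grid has at most $1+\eta^{-1}\ln J$ points, and each contributes at most $1+2/\eta$ directions. Finally, $L=O(J^8)$. Step 2 therefore visits $\exp[O(J^8\ln J)]$ points. $\square$

*Proof of Theorems 2 and 3:* Fix $s\in\mathcal S_r$ and put $e=\sqrt{\mathcal E(s)}$. We first show that

$$e_p\ge3Je\quad\Longrightarrow\quad e_{p+1}\le e_p/2.\tag{C.1}$$

We may assume that $e_p>0$. We claim that each $\mathcal X_k$, $0\le k\le L$, contains a point $x$ with $\|Q(s-x)\|\le R_k$. For $k=0$, Lemma 1(c) gives
$$\|Q(s-\mathcal Z(s^{(p)}))\|=\|Q(s-s^{(p)})\|\le(e+e_p)/\sqrt\rho\le R_0.$$

Suppose that the claim holds for $x\in\mathcal X_k$ with $k<L$, and put $\ell=\|Q(s-x)\|/R_k\le1$. If $\ell\le1-\delta$, the zero direction suffices, because $(1-\delta)^2\le1-\gamma^2$.

Otherwise let $w=Q(s-x)/(\ell R_k)$. Since $x$ is feasible and $R_k>e_p/3$, we have $\|P(s-x)\|=e\le\delta R_k$. Hence
$$\|s/R_k-x/R_k-w\|\le(1-\ell)+\delta\le2\delta.$$
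Theorem 1 supplies $d\in\mathcal L(x/R_k)$ with $d^Tw\ge\gamma$. Then
$$\frac{\|Q(s-x-\gamma R_kd)\|^2}{R_k^2}=\|\ell w-\gamma d\|^2\le\ell^2-2\ell\gamma^2+\gamma^2\le1-\gamma^2,$$
where the last step uses $\gamma^2\le\ell\le1$. This proves the claim.

At depth $L$ we obtain a feasible $x$ with $\|s-x\|\le R_L+e\le(1+\delta)e_p/3\le e_p/2$. Inequality (2.1) and Step 4 give (C.1).

Since $e_p$ is nonincreasing, (C.1) implies $e_p\le\max\{2^{-p}e_0,\,3Je\}$ by induction. By Lemma 1(c),
$$\sqrt\rho\,\|s^{(p)}-s\|\le2^{-p}e_0+(3J+1)e,\qquad\text{where}\quad3J+1\le\frac{94}{\rho-\rho_\star}.$$

For Theorem 2, take $s=s^\diamond$, so that $e=0$ and $e_0\le\|s^{(0)}-s^\diamond\|$. For Theorem 3, take $s=s_r^\diamond$ and apply the triangle inequality to $e=\|P(s^\diamond-s_r^\diamond)+H^T(HH^T)^{-1}n\|$. $\square$

## Appendix D. Proof of Theorem 4

*Parts (a) and (b).* In the planted case, put $U=Y$ and let $\chi$ have the law of $(s_1^\diamond-1/6)/\varsigma$. In the null case, put $U=[\mathbf 1\ \ W]$ and $\chi=1$. For every unit vector $v$, the entries of $Uv$ are independent. Their magnitudes are distributed as $|\chi\cos\theta+G\sin\theta|$ for some $\theta\in[0,\pi/2]$, where we condition on $\nu$ in the planted case. Define

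$$\Psi(\theta)=\max_{0\le\lambda\le1}\Big[\mathrm E\min\{(\chi\cos\theta+G\sin\theta)^2,\lambda\}-(\tfrac13+2\zeta)\lambda\Big].$$

In the planted case with $\zeta=0$, we have $\chi=\chi_0$. Then (A.1) gives $\Psi(\theta)>0.103$ for $\theta<\pi/2$, and $\Psi(\pi/2)>0.18$. By joint continuity in $(\theta,\zeta)$, $\min_\theta\Psi>\beta:=0.103$ for all small $\zeta>0$. Fix such a $\zeta$.

In the null case, $\cos\theta+G\sin\theta$ is almost surely nonzero, so a small $\lambda$ shows that $\Psi(\theta)>0$. By continuity, $\min_\theta\Psi>\beta$ for some $\beta>0$.

We show in both cases that, for small $c$ and with probability tending to one,

$$\operatorname{tail}(Uv)\ge\beta\|Uv\|^2\ge\tfrac12\beta m\|v\|^2\qquad\text{for all }v.\tag{D.1}$$

Choose $\beta'$ with $\beta<\beta'<\min\Psi$. For a fixed unit vector $v$, Lemma 1(b) and Hoeffding's inequality give $\operatorname{tail}(Uv)\ge\beta'm$, except with probability at most $\exp[-2(\min\Psi-\beta')^2m]$.

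Fix a small $\varepsilon>0$. An $\varepsilon$-net of the unit sphere has at most $(3/\varepsilon)^{k+1}$ points, so for small $c$ the last bound holds on the whole net. The rows of $U$ are independent, isotropic, and sub-Gaussian. For such matrices, all singular values lie within $C\sqrt{k+1}+\tau$ of $\sqrt m$, except with probability $2e^{-\tau^2/C}$, where $C$ depends only on the sub-Gaussian norm [16, Theorem 5.39]. For small $c$ they therefore lie in $(1\pm\varepsilon)\sqrt m$ with probability tending to one.

The function $\sqrt{\operatorname{tail}}$ is the distance to $\mathcal S_{2r}$ and is $1$-Lipschitz. Thus every unit $v$ satisfies
$$\sqrt{\operatorname{tail}(Uv)}\ge\big[\sqrt{\beta'}-\varepsilon(1+\varepsilon)\big]\sqrt m.$$
For small $\varepsilon$, this gives (D.1).

In the planted case, $s^\diamond-\mathbf 1/6=\varsigma Y\nu\in V$, so $y=Hs^\diamond$. The law of large numbers gives $s^\diamond\in\mathcal S_r$. Together with (D.1) and Lemma 1(a), this proves (a). In the null case, every $s\in\mathcal S_r$ satisfies
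$$\mathcal E(s)=\min_v\|\mathbf 1/6+Wv-s\|^2\ge\min_v\operatorname{tail}(\mathbf 1/6+Wv)\ge\beta m/72,$$
which proves (b).

*Part (c).* Let $h_j$ be the orthonormal Hermite polynomials, and put $c_j=\mathrm Eh_j(\chi)$ for the planted $\chi$. Then $c_0=1$ and $c_1=c_2=0$. Since $\chi$ is bounded, Cramér's inequality $|h_j(x)|\le1.09\,e^{x^2/4}$ gives $|c_j|\le C_0$ for all $j$.

Given $\nu$, the product Hermite polynomial with multi-index $\alpha$ has mean $c_{|\alpha|}\sqrt{|\alpha|!/\alpha!}\,\nu^\alpha$ on each row of $Y$. Expand $f$ in the Hermite basis, and apply the Cauchy–Schwarz inequality and the multinomial theorem. With $\nu'$ an independent copy of $\nu$,

$$|\mathrm Ef(Y)-\mathrm Ef(W)|^2\le\operatorname{Var}f(W)\sum_{l=1}^D\Gamma_l\,\mathrm E(\nu^T\nu')^l,$$

where $\Gamma_l$ is the coefficient of $z^l$ in $(\sum_jc_j^2z^j)^m$. For $m\ge8$, evaluating this series at $z=m^{-1/3}$ gives $\Gamma_l\le e^{2C_0^2}m^{l/3}$. Also, $0\le\mathrm E(\nu^T\nu')^l\le(l/k)^{l/2}$. The sum is therefore at most
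$$e^{2C_0^2}\sum_{l\ge1}\big(Dm^{2/3}/k\big)^{l/2}=o(1).\qquad\square$$

## References

[1] K. Qiu and A. Dogandžić, "ECME thresholding methods for sparse signal reconstruction," arXiv:1004.4880, 2010.

[2] R. Hesse, D. R. Luke, and P. Neumann, "Alternating projections and Douglas–Rachford for sparse affine feasibility," *IEEE Trans. Signal Processing*, vol. 62, 2014.

[3] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451, 2020.

[4] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[5] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[6] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018, 2026.

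[7] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, 2010.

[8] A. Frangioni and C. Gentile, "Perspective cuts for a class of convex 0–1 mixed integer programs," *Math. Program.*, vol. 106, 2006.

[9] B. Barak, J. A. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," in *Proc. STOC*, 2014.

[10] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," in *Proc. FOCS*, 2010.

[11] E. Hazan, "Sparse approximate solutions to semidefinite programs," in *Proc. LATIN*, 2008.

[12] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

[13] I. Diakonikolas, S. Karmalkar, S. Pang, and A. Potechin, "Sum-of-squares lower bounds for non-Gaussian component analysis," arXiv:2410.21426, 2024.

[14] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," in *Proc. COLT*, 2022.

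[15] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594, 2026.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.
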